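# Partial Identifiability of Clusterwise Linear Regression on Factorial Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The identifiability conditions of Hennig (2000) for $s$ linear regression clusters fail as soon as one covariate has at most $s$ levels. This paper shows that on factorial designs the ambiguity affects only a bounded number of slopes, whatever the number of covariates, and determines this number.

For the Gaussian mixture model on a full two-level design, two equivalent mixtures of at most $s$ clusters agree apart from the intercept and at most $2s-2$ slopes. The bound is attained. With at least three levels per covariate, all but at most $s-1$ slopes are identified among all finite mixtures. The bounds for general levels are attained on every full factorial design if clusters differing only in the intercept are counted once.

For the random covariate and fixed partition models, with dummy covariates and replications allowed, suppose that every cluster occurs in at least a fraction $\alpha$ of the cells. For $s\ge8$ the worst-case number of affected slopes is then of exact order $s^2+s^3/z_\alpha^2$, where $[-z_\alpha,z_\alpha]$ has standard Gaussian probability $\alpha$.

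**Keywords:** Partial identifiability; Mixture model; Fixed partition model; Dummy variables; Hyperplane covers; Littlewood–Offord problem

## 1. Introduction

This paper deals with data whose clusters follow different linear regressions

$$Y=\mathbf x'\boldsymbol\beta+U,\qquad \mathcal L(U)=\mathcal N_{0,\sigma^2},\qquad \mathbf x=(x_1,\dots,x_p,1),$$

with unobserved cluster memberships. The components $\beta_1,\dots,\beta_p$ are the slopes, $\boldsymbol\beta^-$ is the vector of slopes, and $\beta_{p+1}$ is the intercept.

Hennig (2000) studied three models for such data. He showed that the regression and scale parameters of $s$ clusters are identifiable if more than $s$ hyperplanes are needed to cover the covariates of each cluster. He closed by observing that dummy variables and questionnaire items can violate this condition. Indeed, a single dummy variable puts the whole design on two hyperplanes, and then two clusters are not identifiable.

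So the condition cannot be weakened to admit such designs. The question here is whether a weaker *conclusion* survives. If two fits with a thousand dummy covariates give the same distribution, can they disagree about all thousand effects?

Let covariate $k$ have the level set $A_k\subset\mathbb R$, where $2\le L_k:=|A_k|<\infty$. The points of $\mathcal X:=A_1\times\dots\times A_p$ are called *cells*. Dummy covariates are coded as $\pm1$, which only rescales the slopes and changes the intercept.

**Definition 1.1.** *Two parameters are **equivalent** if they give the same distribution of the data. For $T\subseteq\{1,\dots,p\}$ put $\boldsymbol\theta_{-T}:=((\beta_k)_{k\le p,\,k\notin T},\sigma^2)$.*

- *Two mixing distributions **agree outside $T$** if they give the same distribution of $\boldsymbol\theta_{-T}$.*
- *Two parameters **agree weakly outside $T$** if their clusters give the same set of values of $\boldsymbol\theta_{-T}$.*
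- *Two equivalent parameters **confound** covariate $k$ if some value of $\beta_k$ occurs under exactly one of them.*

Either kind of agreement outside $T$ forces $T$ to contain all confounded covariates. The theorems below provide small sets $T$, and the examples provide many confounded covariates.

Grün and Leisch (2008) carried the covering condition over to mixtures of logit models. Gormley and Frühwirth-Schnatter (2018) discuss its failure for dummy variables. For equal proportions, much weaker conditions are known for *generic* designs (Matoušek, Přívětivý, and Škovroň 2008; Lester and Sørensen 2026). These results concern complete uniqueness, which fails in the present situation.

The closest statistical work I know is Hermann and Holzmann (2021), who identify moments of random coefficients from Cartesian product designs. The moment approach goes back to Beran and Hall (1992). I am not aware of an earlier bound on the number of ambiguous coefficients.

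Section 2 treats cluster assignments that are independent of the covariates. Sections 3 and 4 show what is lost without this assumption. In every example all clusters have one common variance, so a cluster is specified by its regression function. The theorems are proved in the Appendix.

## 2. Mixture Model, Fixed Covariates

**Model 1.** The design is $\mathcal X$. The observations are independent, and at the cell $\mathbf x$

$$\mathcal L(Y)=\int\mathcal N_{\mathbf x'\boldsymbol\beta,\sigma^2}\,dJ(\boldsymbol\beta,\sigma^2),$$

where $J$ has finite support $S(J)$.

Finite Gaussian mixtures are identifiable (Teicher 1963). Hence $J$ and $\hat J$ are equivalent if and only if

$$(\mathbf x'\boldsymbol\beta,\sigma^2)\ \text{ has the same distribution under $J$ and $\hat J$ at every cell.}\tag{1}$$

Let $g(J)\le|S(J)|$ be the number of distinct values of $(\boldsymbol\beta^-,\sigma^2)$ on $S(J)$. Thus $g$ counts clusters once if they differ only in the intercept.

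**Example 2.1.** Let $s\ge2$, take $p\ge2s-2$ dummy covariates, and put $P_m:=x_1+\dots+x_{2m}$, $P_0:=0$. Let $J$ and $\hat J$ give probability $1/s$ to each of the following functions:

$$J:\quad P_0\ \text{ and }\ P_{m-1}+2x_{2m-1},\qquad m=1,\dots,s-1,$$

$$\hat J:\quad P_{s-1}\ \text{ and }\ P_m-2x_{2m},\qquad m=1,\dots,s-1.$$

At every cell,

$$\{P_{m-1},\ P_{m-1}+2x_{2m-1}\}=\{P_m,\ P_m-2x_{2m}\},$$

because both sides consist of the numbers $P_{m-1}+x_{2m-1}\pm1$. Add these identities as multisets and cancel $P_1,\dots,P_{s-2}$. This gives (1).

The slope $2$ of $x_{2m-1}$ occurs only under $J$, and the slope $-1$ of $x_{2m}$ only under $\hat J$. Thus $2s-2$ covariates are confounded. No equivalent mixture has fewer clusters, since the $s$ means at $(1,\dots,1)$ are distinct.

The next two examples are assembled from the cube and polygon constructions known in discrete tomography (see Rényi 1952; Matoušek et al. 2008).

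**Example 2.2.** Let the levels and the set $T\neq\emptyset$ be arbitrary, say $T=\{1,\dots,r\}$. For $E\subseteq A_k$ put

$$\lambda_{k,E}(\mathbf x):=\sum_{a\in E}(x_k-a).$$

If $x_k=a$, adding $a$ to $E$ or removing it changes the parity of $|E|$ but not the value. So the even and the odd subsets give the same multiset of values at every cell.

(a) Draw $k$ uniformly from $T$ and take the function $\lambda_{k,E}-x_k$. Here $E$ is uniform on the odd subsets of $A_k$ under $J$, and on the even subsets under $\hat J$. Then (1) holds. For each $k\in T$ the slope $-1$ occurs only under $\hat J$, so all of $T$ is confounded. The slope vectors of $J$ are $\mathbf 0$ and the vectors $2j\mathbf e_k$ with $k\in T$ and $2\le2j\le L_k-1$. Therefore

$$g(J)=1+\sum_{k\in T}\left\lfloor\frac{L_k-1}{2}\right\rfloor .$$

(b) Put $\Lambda_k:=\sum_{l\le k}\lambda_{l,A_l}$, $\epsilon_1:=1$, and $\epsilon_{k+1}:=-(-1)^{L_k}\epsilon_k$. With $\delta_f$ denoting the unit mass at $f$, consider

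$$\rho:=\sum_{k=1}^r\epsilon_k\sum_{E\subseteq A_k}(-1)^{|E|}\,\delta_{\Lambda_{k-1}+\lambda_{k,E}}.$$

The normalized positive and negative parts $J,\hat J$ of $\rho$ satisfy (1). The atoms $\Lambda_1,\dots,\Lambda_{r-1}$ cancel. There remain the slope vectors of $\Lambda_0=0$ and $\Lambda_r$, and one for each pair $(k,|E|)$ with $0<|E|<L_k$. Each occurs with one sign only, so

$$g(J)+g(\hat J)=2+\sum_{k\in T}(L_k-1).$$

For each $k\in T$, exactly one of these vectors has $\beta_k=1$. Again all of $T$ is confounded.

**Example 2.3.** Let $L\ge3$, and let every covariate in $T$ have the levels $\cot\phi_i$, where $\phi_i=(2i-1)\pi/(2L)$, $i=1,\dots,L$. For $L=3$ these are equally spaced. For $j$ modulo $2L$ put

$$\lambda_j(x):=\Big(\cos\frac{j\pi}{L}-\cos\frac{\pi}{L}\Big)x+\sin\frac{j\pi}{L}.$$

At the $i$th level this depends on $j$ only through $\cos(j\pi/L-\phi_i)$. The map $j\mapsto2i-1-j$ preserves that value and changes the parity of $j$.

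Draw $k$ uniformly from $T$ and take $\lambda_j(x_k)$, with $j$ uniform on the odd residues under $J$ and on the even residues under $\hat J$. These mixtures are equivalent. Positive slopes occur only under $\hat J$, so all of $T$ is confounded. The functions $\lambda_1$ and $\lambda_{-1}$ are constant and hence common to all $k$. Therefore $|S(J)|=2+(L-2)|T|$.

Examples 2.1 and 2.2 are the worst cases. The first theorem does not restrict the number of clusters of the competing mixture.

**Theorem 2.4.** *For every $J$ in Model 1 there is a set $T$, depending only on the distribution of the data, such that*

$$\sum_{k\in T}\left\lfloor\frac{L_k-1}{2}\right\rfloor\le g(J)-1$$

*and every equivalent $\hat J$ agrees with $J$ outside $T$.*

Thus the joint distribution of the variance and the remaining slopes is identified. Dummy covariates contribute nothing to the sum. This is unavoidable: the equal mixture of the constants $\pm1$ is equivalent to that of $\pm x_k$, for every dummy covariate $x_k$. A single competitor with few clusters, however, cannot confound many of them.

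**Theorem 2.5.** *Any two equivalent $J,\hat J$ in Model 1 agree outside a set $T$, which may depend on both, with*

$$\sum_{k\in T}(L_k-1)\le g(J)+g(\hat J)-2 .$$

By Example 2.2, both inequalities are attained for every factorial design and every nonempty $T$. For the ordinary number of clusters, Examples 2.1 and 2.3 give the following.

**Corollary 2.6.** *In Model 1:*

*(a) If all covariates are dummies, two equivalent mixtures of at most $s$ clusters agree outside at most $2s-2$ covariates. For $p\ge2s-2$ this number cannot be lowered.*

*(b) If all $L_k\ge3$, a mixture of $s$ clusters agrees with all equivalent mixtures outside one set of at most $s-1$ covariates. For three equally spaced levels, $s\ge3$ and $p\ge s-2$, as many as $s-2$ can be needed.*

The full design need not be observed.

**Proposition 2.7.** *Let $|S(J)|\le s$. If (1) holds at all cells that differ from one reference cell in at most $2s$ covariates, it holds at every cell.*

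For fixed $s$ and bounded $L_k$, these are $O(p^{2s})$ cells.

## 3. Mixture Model, Random Covariates

From now on $\mathcal X=\{-1,1\}^p$.

**Model 2.** Cluster $j$ is chosen with probability $\pi_j>0$. The covariates are then drawn from a distribution $G_j$ on $\mathcal X$, and $Y$ from $\mathcal N_{\mathbf x'\boldsymbol\beta_j,\sigma_j^2}$. The pairs $(\boldsymbol\beta_j,\sigma_j^2)$ are distinct.

Call the support $D_j$ of $G_j$ the *domain* of cluster $j$. A parameter has *coverage* $\alpha\in(0,1]$ if $|D_j|\ge\alpha2^p$ for all $j$. Put $z_\alpha:=\Phi^{-1}((1+\alpha)/2)$, with $\Phi$ the standard Gaussian distribution function and $1/z_1:=0$. Define

$$M(\mathbf x):=\{(\mathbf x'\boldsymbol\beta_j,\sigma_j^2):\ \mathbf x\in D_j\}.\tag{2}$$

Equivalent parameters have the same sets $M(\mathbf x)$, by identifiability of Gaussian mixtures.

Conversely, suppose that two families of clusters with prescribed domains have the same sets $M(\mathbf x)$. Put equal mass on all pairs consisting of a cell $\mathbf x$ and an element of $M(\mathbf x)$. Within each family, divide the mass of a pair equally among the clusters that produce it. This defines equivalent parameters with the prescribed domains. In the examples it therefore suffices to compare the sets (2).

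**Example 3.1.** Take $r$ disjoint blocks of $q$ covariates. Let $N_j(\mathbf x)$ count the entries $+1$ in block $j$, which is an affine function. Both families contain the $2q$ constants

$$1,2,\dots,q,\qquad\sqrt2,\,2\sqrt2,\dots,q\sqrt2 .$$

The first also contains $N_1,\dots,N_r$, and the second $\sqrt2N_1,\dots,\sqrt2N_r$. All domains equal $\mathcal X$.

For either family, the means at $\mathbf x$ are the $2q$ constants, together with $0$ if some $N_j(\mathbf x)=0$. Thus $2q+r$ clusters with coverage $1$ confound $qr$ covariates.

No equivalent parameter with coverage $1$ has fewer clusters. To see this, let one of its regression functions $f$ vanish at some cell. Changing single coordinates of that cell increases $f$ by nonnegative amounts, and all subset sums of these amounts must be admissible means. So the nonzero amounts are all integers or all multiples of $\sqrt2$, and there are at most $q$ of them.

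The zero set of $f$ is therefore a subcube with at most $q$ fixed coordinates. Setting its free coordinates to $+1$ shows that it equals some $\{N_j=0\}$. Each $j$ needs its own such function. These $r$ functions all vanish at $(-1,\dots,-1)$, where $2q$ further means are required.

If the clusters may be absent from some cells, another factor $s$ appears. The following estimate is checked in the Appendix. If $\Sigma_m$ is a sum of $m\ge1$ independent uniform signs and $a\ge1$ is an integer, then

$$m\le\frac{a^2}{25z_\alpha^2}\quad\Longrightarrow\quad P(|\Sigma_m|\le a)\ge\alpha.\tag{3}$$

**Example 3.2.** Let $m:=2\lfloor a^2/(50z_\alpha^2)\rfloor$, and suppose $m>0$. Take $2a$ disjoint blocks $K_j$ of $m$ covariates, and let $K_j'$ be one half of $K_j$. Both families contain the $6a$ integer constants from $1-2a$ to $4a$, with domain $\mathcal X$. For $j=1,\dots,2a$ they contain, respectively,

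$$f_j:=j+\sum_{k\in K_j}x_k,\qquad\hat f_j:=j+2\sum_{k\in K_j'}x_k .$$

The domain of each of these functions consists of $(1,\dots,1)$ and the cells where the function is within $2a$ of $j$. By (3), both parameters have coverage $\alpha$.

Away from $(1,\dots,1)$ the means are exactly the $6a$ constants. At $(1,\dots,1)$ we have $f_j=\hat f_j=j+m$. So the sets (2) coincide. The slope $1$ occurs only in the first family, and thus $8a$ clusters confound $2am$ covariates.

If $m\ge4a$, the $8a$ means at $(1,\dots,1)$ are distinct. Then no equivalent parameter of any coverage has fewer clusters.

The matching upper bound rests on a covering lemma.

**Lemma 3.3.** *Suppose that the zero sets of at most $s$ affine functions together contain at least $\alpha2^p$ points of $\{-1,1\}^p$. Then one of the functions has at most $10^9(s+s^2/z_\alpha^2)$ nonzero slopes.*

For $\alpha$ bounded away from $1$, a bound of this order follows from Erdős (1945). For $\alpha=1$ it follows from Linial and Radhakrishnan (2005). I have not found the range in between in the literature.

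Let $\tau_2(s,\alpha)$ be the least number with the following property: for every $p$, any two equivalent parameters of Model 2 with at most $s$ clusters and coverage $\alpha$ agree weakly outside at most $\tau_2(s,\alpha)$ covariates.

**Theorem 3.4.** *There are absolute constants $c,C>0$ such that, for all $s\ge8$ and $0<\alpha\le1$,*

$$c\Big(s^2+\frac{s^3}{z_\alpha^2}\Big)\le\tau_2(s,\alpha)\le C\Big(s^2+\frac{s^3}{z_\alpha^2}\Big).$$

*The upper bound holds for all $s$.*

The order is therefore $s^3/\alpha^2$ for $\alpha\le\frac12$, $s^3/\log\frac1{1-\alpha}$ for $\frac12\le\alpha\le1-2^{-s}$, and $s^2$ for larger $\alpha$. Letting $\alpha\to0$ shows that no bound exists without an assumption on the domains.

## 4. Fixed Partition Model

**Model 3.** The design points $\mathbf x_i$, $i\in I$, are cells of $\{-1,1\}^p$, with repetitions allowed. An unknown map $\gamma$ with finite range assigns a pair $(\boldsymbol\beta,\sigma^2)$ to each $i$. The $Y_i$ are independent with the corresponding distributions $\mathcal N_{\mathbf x_i'\boldsymbol\beta,\sigma^2}$.

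The domain of a cluster is now the set of cells at which it has an observation. Coverage and $M(\mathbf x)$ are defined as before. Let $\tau_3(s,\alpha)$ be the analogue of $\tau_2(s,\alpha)$, taken over all such designs.

**Example 4.1.** Take the two families of Example 3.1 or 3.2, with at most $s$ clusters each. Repeat every cell $s^2$ times. Give each observation at $\mathbf x$ an element of $M(\mathbf x)$ as its mean and variance, using every element at least $s$ times.

For either family, distribute the observations carrying a given element among the clusters that produce it, so that each such cluster receives at least one. This yields equivalent $\gamma,\hat\gamma$ with the original domains and the same confounded covariates.

**Theorem 4.2.** *The bounds of Theorem 3.4 also hold for $\tau_3(s,\alpha)$. The lower bound is attained on equally replicated full factorial designs.*

## 5. Conclusion

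On factorial designs, the failure of the hyperplane condition leaves a number of slopes undetermined that does not grow with $p$. For dummy covariates and two parameters with at most $s$ clusters each, the worst cases are as follows.

| Assumption on the assignment | Affected slopes |
|---|---|
| Independent of the covariates, full design | exactly $2s-2$ |
| Dependent, every cluster present in every cell | order $s^2$ |
| Dependent, every cluster present in a fixed fraction $\alpha<1$ of the cells | order $s^3$ |

For the choice of a design in Model 1, the step from two to three levels matters. With two levels, the affected covariates can vary from one competing mixture to the next. With three, they lie in a single set of at most $s-1$ covariates.

Some questions remain open. For $L\ge4$ levels and the ordinary number of clusters, Theorem 2.4 and Example 2.3 differ by a factor of up to about two. No attempt was made to optimize the constants in Theorem 3.4. Estimation of the identified part is not treated here.

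## Appendix

For $\mathbf d=(d_1,\dots,d_p)$, let $B(\mathbf d)$ be the space of polynomials in the slopes with degree at most $d_k$ in $\beta_k$. For a variance $v$, let $J_v$ be the measure $J(\boldsymbol\beta^-\in\cdot\,,\ \sigma^2=v)$.

**Lemma A.1.** *If (1) holds, then $\int f\,dJ_v=\int f\,d\hat J_v$ for all $v$ and all $f\in B(L_1-1,\dots,L_p-1)$.*

**Proof.** Let $0\le e_k<L_k$ and $e:=\sum e_k$. The polynomial

$$\mathbf x\mapsto\int_{\{\sigma^2=v\}}(\mathbf x'\boldsymbol\beta)^e\,d(J-\hat J)\tag{4}$$

has total degree at most $e$ and vanishes on $\mathcal X$. By the Combinatorial Nullstellensatz (Alon 1999), its coefficient of $\prod x_k^{e_k}$ is zero. That coefficient is a positive multiple of $\int\prod\beta_k^{e_k}\,d(J_v-\hat J_v)$. ∎

The next lemma is an elementary special case of Kneser's theorem for products of codes (Mirandola and Zémor 2015). It is also closely related to the splitting theorem of Lovitz and Petrov (2023).

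**Lemma A.2.** *Let $W\subset\mathbb R^p$ be finite and nonempty, and let $B$ be the restriction of $B(\mathbf d)$ to $W$. Then $W$ has a partition into classes $V$ such that $1_VB\subseteq B$ for each class and*

$$1+\sum_{k\in T}d_k\le\dim B,$$

*where $T$ is the set of coordinates that are nonconstant on some class.*

**Proof.** The functions $f$ with $fB\subseteq B$ form a subalgebra of $\mathbb R^W$ containing $1$. Such an algebra consists of all functions that are constant on the classes of some partition. Take this partition. Then $B=\bigoplus_V1_VB$.

Fix a class $V$. A function on $V$ that multiplies $B|_V$ into itself is constant, as one sees by extending it by zero. Let $T_V$ be the set of coordinates that are nonconstant on $V$. Start with the space $U_0$ of constants on $V$, and form

$$U_{i+1}:=U_i+\beta_kU_i,$$

using each $k\in T_V$ exactly $d_k$ times. The last space is $B|_V$.

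Suppose $U_{i+1}=U_i$ at some step. Then $\beta_kU_i\subseteq U_i$. Since $B|_V$ is a sum of monomial multiples of $U_i$, it too is invariant under $\beta_k$. So $\beta_k$ is constant on $V$, a contradiction.

Hence $\dim B|_V\ge1+\sum_{k\in T_V}d_k$. Sum over the classes. ∎

**Proof of Theorem 2.4.** By (1), all equivalent mixtures have the same distribution of $\sigma^2$. Fix a variance $v$ that occurs. Let $W$ be the union of the supports of $\hat J_v$ over all $\hat J$ equivalent to $J$. This set is finite, because (1) leaves finitely many values for $\mathbf x'\boldsymbol\beta$ at each of $p+1$ affinely independent cells.

Apply Lemma A.2 with $d_k=\lfloor(L_k-1)/2\rfloor$, and call the resulting set $T_v$. If $f\in B(\mathbf d)$ vanishes on the support of $J_v$, then Lemma A.1 gives

$$\int f^2\,d\hat J_v=\int f^2\,dJ_v=0$$

for every equivalent $\hat J$. So $f$ vanishes on all of $W$. Therefore $\dim B\le|S(J_v)|$, and

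$$\sum_{k\in T_v}d_k\le|S(J_v)|-1 .$$

Each class indicator belongs to $B$, so $J_v(V)=\hat J_v(V)$ by Lemma A.1. The slopes outside $T_v$ are constant on each class. Hence they have the same joint distribution under $J_v$ and $\hat J_v$.

Take $T:=\bigcup_vT_v$, and note that $\sum_v|S(J_v)|=g(J)$. The construction of $T$ used only the set of equivalent mixtures. ∎

**Proof of Theorem 2.5.** For each $v$ with $J_v\ne\hat J_v$, let $W$ be the support of $\nu:=J_v-\hat J_v$. Apply Lemma A.2 with $d_k=L_k-1$. By Lemma A.1 the nonzero functional $\nu$ annihilates $B$, so $\dim B\le|W|-1$. Thus

$$\sum_{k\in T_v}(L_k-1)\le|S(J_v)|+|S(\hat J_v)|-2 .$$

Moreover $\nu(V)=0$ for every class, so the slopes outside $T_v$ have the same joint distribution under $J_v$ and $\hat J_v$. Take the union of these sets $T_v$, or $T=\emptyset$ if there is no such $v$. ∎

**Proof of Proposition 2.7.** Move the reference cell to the origin, and let $e\le2s$. Write (4) as $\sum_KQ_K$, where $Q_K$ collects the monomials involving exactly the covariates in $K$. Only sets with $|K|\le2s$ occur.

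By inclusion and exclusion, the value of $Q_K$ at any cell is an alternating sum of values of (4) at cells that vanish outside $K$. These values are zero by assumption. Hence (4) vanishes on $\mathcal X$.

So for each cell and each $v$, the two distributions of $\mathbf x'\boldsymbol\beta$ restricted to $\{\sigma^2=v\}$ have equal moments up to order $2s$. The first has at most $s$ atoms $y_i$. Integrating $\prod_i(y-y_i)^2$ shows that the second is concentrated on these atoms. Lagrange interpolation shows that the masses agree. ∎

**Proof of (3).** Write $z=z_\alpha$, and let $\varphi$ be the standard Gaussian density. If $z\ge1$, Hoeffding's inequality gives

$$P(|\Sigma_m|>a)\le2e^{-25z^2/2}\le2\varphi(2z)\le2\varphi(z+1)\le1-\alpha .$$

Let $z<1$, so that $\alpha\le\min(z,0.7)$. Chebyshev's inequality gives $P(|\Sigma_m|\le3\sqrt m)\ge8/9$, which settles the case $a\ge3\sqrt m$.

Otherwise, $[-3\sqrt m,3\sqrt m]$ contains at most $4\sqrt m$ integers with the parity of $m$. At least $a$ of them lie in $[-a,a]$, and these are the most probable ones. Hence

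$$P(|\Sigma_m|\le a)\ge\frac89\cdot\frac a{4\sqrt m}\ge z\ge\alpha.\qquad∎$$

**Proof of Lemma 3.3.**

**a) Preparation.** By repeating functions, assume there are exactly $s$ of them, $f_1,\dots,f_s$. Let $t$ be the smallest of their numbers of nonzero slopes, and write $z=z_\alpha$. Erdős (1945) showed that an affine function with $u$ nonzero slopes vanishes at a uniform random cell with probability at most

$$2^{-u}\binom u{\lfloor u/2\rfloor}\le(u+1)^{-1/2}.\tag{5}$$

Hence $t\le s^2/\alpha^2$. If $z\le1$, then $\alpha\ge z/2$ and the lemma follows. So let $z>1$, in which case $t\le4s^2$.

Let $n$ be the least even integer greater than $16s+76s^2/z^2$. It suffices to show $t<10^7n$, which is clear if $n>s^2$. Assume therefore, for a contradiction, that

$$t\ge10^7n,\qquad\lambda:=s^2/n\ge1 .$$

**b) Merging covariates.** For each $k\le p$ choose independently a uniform index $\kappa(k)\in\{1,\dots,n\}$ and a uniform sign $\epsilon_k$. Substitute $x_k=\epsilon_ky_{\kappa(k)}$. If $\mathbf y$ is independent and uniform on $\{-1,1\}^n$, then $\mathbf x$ is uniform on $\mathcal X$.

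Fix $i$, and let $n_j$ count the nonzero slopes of $f_i$ with $\kappa(k)=j$. Put $b:=\lceil n/64\rceil$. By (5), the probability that the substituted function has slope zero at $b$ prescribed variables $y_j$ is at most

$$E\prod_j(n_j+1)^{-1/2}\le\Big(E(n_1+1)^{-1/2}\Big)^b\le(n/t)^{b/2}.$$

The first inequality holds because multinomial counts are negatively associated (Joag-Dev and Proschan 1983). The second follows from Jensen's inequality and $E(n_1+1)^{-1}\le n/t$.

There are at most $(64e)^b$ choices of the $b$ variables, and $b>s/4$. So the probability that some function has $b$ or more zero slopes is at most

$$s\,\big(64e\cdot10^{-7/2}\big)^b\le s\,16^{-b}\le s\,2^{-s}\le\tfrac12 .$$

Call the substitution *good* if this does not happen. For parts c) and d), fix a good substitution and regard the $f_i$ as functions of $\mathbf y$.

**c) Multiplication by one function.** Let $\Pi_d$ be the space of multilinear polynomials of degree at most $d$ on $\{-1,1\}^n$. I claim that

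$$\dim\{h\in\Pi_{n/2-s}:\ f_ih=0\}\le2^n\sqrt{2/n}\;e^{-128\lambda}.\tag{6}$$

Let $f_i$ have $u$ nonzero slopes and $w=n-u<n/64$ zero slopes. If $f_ih=0$, the top homogeneous part of $h$ is annihilated by the linear part of $f_i$ in the algebra $\mathbb R[\mathbf y]/(y_1^2,\dots,y_n^2)$. A space of polynomials has the same dimension as the span of its top parts. It therefore suffices to bound this annihilator in degrees at most $n/2-s$.

After rescaling and renumbering the variables of the algebra, the linear part is $y_1+\dots+y_u$. On the subalgebra generated by $y_1,\dots,y_u$, multiplication from degree $d$ to degree $d+1$ is given by the inclusion matrix of $d$-sets in $(d+1)$-sets. This matrix has full rank (Gottlieb 1966). So the kernel on the subalgebra lies in degrees at least $u/2$, and its dimension is $\binom u{\lceil u/2\rceil}\le2^u\sqrt{2/n}$.

The whole annihilator is the tensor product of this kernel with the algebra of the other $w$ variables. For the total degree to be at most $n/2-s$, the degree in those variables must be at most $w/2-s$. There are no such monomials if $w=0$. Otherwise Hoeffding's inequality bounds their number by $2^we^{-2s^2/w}\le2^we^{-128\lambda}$. This proves (6).

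**d) Counting uncovered points.** This step bounds the size of a set by a dimension of polynomials, as in Nie and Wang (2015). For $0\le j\le n/4$,

$$2^{-n}\binom n{n/2-j}\ge\frac1{\sqrt{2n}}\Big(1-\frac{2j}n\Big)^j\ge\frac{e^{-4j^2/n}}{\sqrt{2n}}.$$

Summing over $2s\le j\le3s$ gives $\dim\Pi_{n/2-2s}\ge2^n\sqrt{\lambda/2}\,e^{-36\lambda}$.

Multiply $\Pi_{n/2-2s}$ successively by $f_1,\dots,f_s$. Before each multiplication the current space lies in $\Pi_{n/2-s}$, so (6) bounds the loss of dimension. The functions in the final space vanish on all the zero sets. Its dimension is thus at most the number of uncovered points. The uncovered fraction of $\{-1,1\}^n$ is consequently at least

$$\sqrt{\lambda/2}\,\big(e^{-36\lambda}-2e^{-128\lambda}\big)\ge e^{-37\lambda}.$$

**e) Conclusion.** Average over the substitutions. The uncovered fraction of $\mathcal X$ is at least

$$\tfrac12e^{-37\lambda}\ge e^{-38s^2/n}>e^{-z^2/2}\ge1-\alpha,$$

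where $e^{-z^2/2}=0$ if $\alpha=1$. This contradicts the hypothesis. ∎

**Proof of Theorems 3.4 and 4.2.** In both models, equivalent parameters have the same sets (2). In Model 3 this holds because the mean and variance of every observation are determined.

Fix a cluster $(\boldsymbol\beta,\sigma^2)$ of one parameter. Its domain is covered by the zero sets of $\mathbf x'(\boldsymbol\beta-\hat{\boldsymbol\beta})$, where $\hat{\boldsymbol\beta}$ runs through the clusters of the other parameter with variance $\sigma^2$. By Lemma 3.3, one such $\hat{\boldsymbol\beta}$ differs from $\boldsymbol\beta$ in at most $10^9(s+s^2/z_\alpha^2)$ slopes.

Choose such a partner for each of the at most $2s$ clusters. Let $T$ collect all covariates in which a cluster differs from its partner. Then the parameters agree weakly outside $T$, and $|T|\le2\cdot10^9(s^2+s^3/z_\alpha^2)$.

For the lower bound, let $\tau$ denote $\tau_2$ or $\tau_3$. By Example 4.1, the examples of Section 3 apply to both. Example 3.1 with $q=\lfloor s/4\rfloor$ and $r=s-2q$ gives $\tau\ge s^2/16\ge s/2$. Example 3.2 with $a=\lfloor s/8\rfloor\ge s/16$ gives

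$$\tau\ge2am\ge\frac{2a^3}{25z_\alpha^2}-\frac s2,$$

which holds trivially if $m=0$. Hence also $2\tau\ge2a^3/(25z_\alpha^2)$. Together with $\tau\ge s^2/16$ this proves the lower bound. ∎

## References

ALON, N. (1999), "Combinatorial Nullstellensatz", *Combinatorics, Probability and Computing, 8,* 7–29.

BERAN, R., and HALL, P. (1992), "Estimating coefficient distributions in random coefficient regressions", *Annals of Statistics, 20,* 1970–1984.

ERDŐS, P. (1945), "On a lemma of Littlewood and Offord", *Bulletin of the American Mathematical Society, 51,* 898–902.

GORMLEY, I. C., and FRÜHWIRTH-SCHNATTER, S. (2018), "Mixtures of experts models", arXiv:1806.08200.

GOTTLIEB, D. H. (1966), "A certain class of incidence matrices", *Proceedings of the American Mathematical Society, 17,* 1233–1237.

GRÜN, B., and LEISCH, F. (2008), "Identifiability of finite mixtures of multinomial logit models with varying and fixed effects", *Journal of Classification, 25,* 225–247.

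HENNIG, C. (2000), "Identifiability of models for clusterwise linear regression", *Journal of Classification, 17,* 273–296.

HERMANN, P., and HOLZMANN, H. (2021), "Bounded support in linear random coefficient models: Identification and variable selection", arXiv:2107.03245.

JOAG-DEV, K., and PROSCHAN, F. (1983), "Negative association of random variables, with applications", *Annals of Statistics, 11,* 286–295.

LESTER, C. G., and SØRENSEN, R. H. (2026), "How many sorted projections determine any $n$ points in $\mathbb R^k$?", arXiv:2611.06470.

LINIAL, N., and RADHAKRISHNAN, J. (2005), "Essential covers of the cube by hyperplanes", *Journal of Combinatorial Theory A, 109,* 331–338.

LOVITZ, B., and PETROV, F. (2023), "A generalization of Kruskal's theorem on tensor decomposition", *Forum of Mathematics, Sigma, 11,* e27.

MATOUŠEK, J., PŘÍVĚTIVÝ, A., and ŠKOVROŇ, P. (2008), "How many points can be reconstructed from $k$ projections?", *SIAM Journal on Discrete Mathematics, 22,* 1605–1623.

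MIRANDOLA, D., and ZÉMOR, G. (2015), "Critical pairs for the product Singleton bound", *IEEE Transactions on Information Theory, 61,* 4928–4937.

NIE, Z., and WANG, A. Y. (2015), "Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry", *Journal of Combinatorial Theory A, 134,* 196–220.

RÉNYI, A. (1952), "On projections of probability distributions", *Acta Mathematica Academiae Scientiarum Hungaricae, 3,* 131–142.

TEICHER, H. (1963), "Identifiability of finite mixtures", *Annals of Mathematical Statistics, 34,* 1265–1269.
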